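# Identifying Novelty from Observations: The Sample Complexity of Exhaustive Falsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor that knows $M$ hypotheses recognizes novelty by falsifying all of them. This raises three questions: how many observations does that take, is it harder than identifying the best hypothesis and then falsifying that one, and how is the time to detection distributed? We answer them for independent observations on $k$ symbols. We determine the worst-case sample complexity of exhaustive falsification up to universal constants, simultaneously in $k$, $M$, the distance $\varepsilon$ of the novel source, and the error probability $\delta$. The result covers both the Hellinger and the total variation distance. For fixed $\varepsilon$ and $\delta$, and $\log M\le k^{0.99}$, the sample complexity has order $\sqrt{k\,(1+m/\log(e+m))}$, where $m=\log_k M$. Falsifying a set is therefore as cheap as falsifying one hypothesis exactly when $M$ is at most polynomial in $k$. At $\log M=\sqrt k$, identification and single falsification each take $O(\sqrt k)$ observations, while exhaustive falsification takes order $k^{3/4}/\log k$. One sequential rule, which does not know $\varepsilon$, attains the optimal tail of the detection time.

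## I. Introduction

To call something novel is to say that it is none of the things one knows. A birdwatcher with a field guide can often name a bird from a few notes of its song, provided the bird is in the guide. It may take much longer to conclude that the bird is missing from the guide. Each unusual feature of the song could belong to some rare entry, and a thicker guide offers more such explanations.

Prijatelj, Ireland, and Scheirer [1] formalize novelty as the *exhaustive falsification* of a finite hypothesis set, and they ask how many observations it requires. Their criterion checks whether the probability of the observed string is typical for some hypothesis. It cannot detect every novel source: under a uniform hypothesis, all strings of one length are equally probable. The question of what the best possible procedure needs remains.

Two neighboring questions have classical answers. If the source is one of $M$ known distributions, then $O(\log M/\varepsilon^2)$ observations identify it within distance $\varepsilon$, whatever the alphabet [2]. Falsifying a single distribution on $k$ symbols takes order $\sqrt k/\varepsilon^2$ observations in the worst case [3], [4]. With error probability $\delta=e^{-t}$, the order in total variation is $(\sqrt{kt}+t)/\varepsilon^2$ [5].

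For an arbitrary set of $M$ hypotheses, the best bounds we know come from testing each hypothesis with error $\delta/M$, or from learning the source outright. At constant error they give
$$O\big(\min\{\sqrt{k\log(2M)},\,k\}/\varepsilon^2\big).$$
One might hope instead for the sum $(\sqrt k+\log M)/\varepsilon^2$, by identifying first and testing afterwards. That strategy is optimal for several structured families [6]. We show that neither expression is correct in general, and we find the one that is.

### A. Contributions

1. In Section III, we state the sample complexity of exhaustive falsification up to universal constants and evaluate it in the main regimes.
2. In Section IV, we give an explicit test that attains it. The test replaces the hypothesis set by an average of Bayesian predictions and estimates a skewed $\chi^2$ divergence from that average.
3. In Section V, we prove the matching lower bound. The hard hypothesis sets are random codes whose observations imitate those of a novel source.
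4. In Section VI, we obtain the optimal tail of the sample complexity distribution for sequential novelty detection.

The Appendix discusses related work and credits the methods we use.

## II. Notation

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between lines, and $f\asymp g$ means $cg\le f\le Cg$. The simplex of distributions on $k$ symbols is $\mathbb P^k$, and $\|\cdot\|$ is the Euclidean norm. The distance $d$ is one of
$$d_{\rm TV}(p,q)=\tfrac12\sum_i|p_i-q_i|,\qquad d_{\rm H}(p,q)=\|\sqrt p-\sqrt q\|.$$
They satisfy $d_{\rm TV}\le d_{\rm H}$. We write $D$ for relative entropy and $[x]$ for the unit mass at $x$.

Let $\mathrm{Poi}_x$ be the Poisson law with mean $x$. For a finitely supported signed measure $\mu$ on $[0,\infty)$, put $P_\mu=\int\mathrm{Poi}_x\,d\mu(x)$. A $\mathrm{Poi}_n$ number of observations from $q$ has independent symbol counts with means $nq_i$. Conversely, independent Poisson counts, arranged in random order, form an i.i.d. sample given their total.

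We use four standard facts. Direct calculation gives
$$D(\mathrm{Poi}_x\|\mathrm{Poi}_w)=x\log\frac xw-x+w\le\min\Big\{\frac{(x-w)^2}{w},\ (x-w)\log\frac xw\Big\},\tag{1}$$
$$\sum_N\frac{P_\mu(N)^2}{\mathrm{Poi}_u(N)}=\iint e^{(x-u)(x'-u)/u}\,d\mu(x)\,d\mu(x')=\sum_{r\ge0}\frac{\big(\int(x-u)^r\,d\mu\big)^2}{r!\,u^r}.\tag{2}$$
If $N\sim\mathrm{Poi}_x$ and $\Delta=|\sqrt N-\sqrt x|$, the Chernoff bound gives $\Pr(\Delta\ge r)\le2e^{-r^2}$. Hence
$$\mathbb E\,e^{\Delta^2/2}\le3.\tag{3}$$
Finally, let $g$ grow at most exponentially, and put $G(x)=\mathbb E\,g(N)$. Parseval's identity for the Charlier polynomials states that
$$\operatorname{Var}g(N)=\sum_{j\ge1}\frac{x^j\,G^{(j)}(x)^2}{j!}.\tag{4}$$

## III. Problem Setting & Statement

The predictor knows a nonempty hypothesis set $\Theta\subset\mathbb P^k$ and observes i.i.d. symbols from an unknown source $q\in\mathbb P^k$.

**Definition 1.** The source is **known** if $q\in\Theta$. It is **$\varepsilon$-novel** if $d(q,p)\ge\varepsilon$ for every $p\in\Theta$. A **test** is a possibly randomized map from observations to the answers *known* and *novel*. Answering *novel* on a known source is a **false alarm**. Answering *known* on an $\varepsilon$-novel source is a **miss**.

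**Definition 2.** The **sample complexity of exhaustive falsification**, $n_d(k,M,\varepsilon,\alpha,\delta)$, is the least $n$ with the following property. Every $\Theta$ with $|\Theta|\le M$ has a test on $n$ observations with false alarm probability at most $\alpha$ for each known source, and miss probability at most $\delta$ for each $\varepsilon$-novel source.

We express the answer through $s=n\varepsilon^2$. Put
$$t=\log(1/\delta),\qquad L=\min\{\log M,k\},\qquad s_0=\sqrt{kt}+t.$$
For $s\ge s_0$, let $w=w(s)$ be $s/k$ for the Hellinger distance and $s/(k\varepsilon^2)$ for total variation. Define
$$\tau(s)=\min\Big\{1,\ \ w\log\frac{esw}{t},\ \ \sqrt w\,\log^{3/2}\frac{es^2}{kt}\Big\},\qquad\Lambda(s)=s\,\tau(s)\log\frac{e}{\tau(s)},$$
$$s^*=\min\{s\ge s_0:\ \Lambda(s)\ge L\}.$$
For the Hellinger distance, the third entry in the minimum is redundant.

**Theorem 1.** (Sample Complexity of Exhaustive Falsification) *For both distances and all $k\ge2$, $M\ge1$, $0<\varepsilon\le1/200$, and $0<\delta\le\alpha\le1/3$,*
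$$n_d(k,M,\varepsilon,\alpha,\delta)\asymp s^*/\varepsilon^2.$$

*Proof.* Theorem 4 gives the upper bound with $\alpha=\delta$. Theorem 7 gives the lower bound with $\alpha=1/3$. ∎

*Remark.* The formula has an informal reading for constant $\varepsilon$ and $\delta$, and $s$ well below $k$. A novel source can reveal itself through only $h=s^2/k$ excess repeated symbols. A known hypothesis can imitate them by placing extra mass on a few symbols. For the imitation to survive every test, those symbols must receive about $h\log h$ observations. Each such observation carries about $\log k$ nats on the identity of the hypothesis, and the total cannot exceed $\log M$.

We record some properties of these functions. Since $sw\ge s^2/k\ge t>1$, both logarithms in $\tau$ are at least one. Therefore
$$\tau\ge\min\{1,w\},\qquad t\le s\tau\le\Lambda(s)\le s.\tag{5}$$
The functions $\tau(s)$ and $\Lambda(s)/s$ are continuous and nondecreasing. Also $\Lambda(s)=s$ when $s\ge k$, so $L\le s^*\le\max\{s_0,k\}$.

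**Corollary 1.** (Hellinger Distance) *Fix $a\in(0,1)$, and let $m=\log_kM$. If $\log M$ and $t$ are at most $k^{1-a}$, then, with constants depending only on $a$,*
$$n_{\rm H}\asymp\frac1{\varepsilon^2}\sqrt{k\Big(t+\frac{m}{\log(e+m/t)}\Big)}.$$
*For $\delta=1/3$ and unrestricted $M$:*

- *$n_{\rm H}=O(\sqrt k/\varepsilon^2)$ if and only if $\log M=O(\log k)$;*
- *$n_{\rm H}=O(L/\varepsilon^2)$ if and only if $\log M=\Omega(k/\log k)$.*

*Proof.* We may take $k$ large. For $s_0\le s\le k^{1-a/3}$, put $h=s^2/k$. Then $\tau=(s/k)\log(eh/t)$ lies between $k^{-1/2}$ and $k^{-a/4}$, so $\Lambda(s)\asymp h\log(eh/t)\log k$.

The least $h\ge t$ with $h\log(eh/t)\ge m$ has order $t+m/\log(e+m/t)$. It corresponds to $s=O(k^{1-a/2})$. Constant factors in $\Lambda$ change $s^*$ only by constant factors, because $\Lambda(s)/s$ is nondecreasing. This proves the formula, and the first equivalence follows by monotonicity in $M$.

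If $s^*=O(L)$, then $L\le\Lambda(s^*)$ keeps $\tau(s^*)$ away from zero, so $s^*=\Omega(k/\log k)$. Conversely, $\tau(s)=1$ for $s\ge Ck/\log k$, so $s^*\le\max\{L,Ck/\log k\}$. ∎

*Remark.* The definitions give $s^*_{\rm TV}\le s^*_{\rm H}\le s^*_{\rm TV}/\varepsilon^2$. For fixed $\varepsilon$, Corollary 1 therefore holds in total variation too.

**Corollary 2.** (Total Variation) *Let*
$$\bar n=\frac{\sqrt{kt}+t+L}{\varepsilon^2}+\frac{\sqrt{kL}}{\varepsilon}.$$
*Then $c\,\bar n/\log k\le n_{\rm TV}\le C\bar n$. If $\varepsilon\le k^{-1/4}$, then $n_{\rm TV}\asymp(\sqrt{kt}+t+L)/\varepsilon^2$.*

*Proof.* By (5), $\Lambda(s)\ge\min\{s,s^2/(k\varepsilon^2)\}$, which gives the upper bound.

We have $s^*\ge\max\{s_0,L\}$. If $w(s^*)\ge1$, then also $s^*\ge k\varepsilon^2$, and so $s^*\ge\varepsilon\sqrt{kL}$. Otherwise $k^{-1/2}\le w(s^*)<1$ and $s^*<k$. In that case $L\le\Lambda(s^*)\le Cs^*w(s^*)\log^2k$, so $s^*\ge c\varepsilon\sqrt{kL}/\log k$.

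If $\varepsilon\le k^{-1/4}$, then $w\ge1$ for all $s\ge s_0$, and $s^*=\max\{s_0,L\}$. ∎

*Remark.* At $\log M=\sqrt k$, $\varepsilon=k^{-1/4}$, and constant error, the bound from testing each hypothesis separately is $k^{5/4}$. The true order is $k$.

## IV. Falsifying a Hypothesis Set from Observations

### A. Summarizing the Hypothesis Set by One Distribution

Put the uniform prior on $\Theta$. Let $p^{(j)}$ be the posterior predictive distribution of $X_j$ given $X_1,\dots,X_{j-1}$, defined arbitrarily if every hypothesis excludes that past. Let $\hat p=\frac1n\sum_{j\le n}p^{(j)}$.

**Theorem 2.** (Known Sources Are Close to the Average Prediction) *Let $q\in\Theta$, $|\Theta|\le M$, $0<\tau\le1$, and $r>0$. With probability at least $1-e^{-r}$, and with the convention $0/0=0$,*
$$n\tau\sum_i\frac{(q_i-\hat p_i)^2}{\hat p_i+\tau q_i}\le30\Big(\frac{\log M}{2\log(e/\tau)}+r\Big).$$

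*Proof.* Let $\lambda=1/(2\log(e/\tau))$, so that $\tau/2\le\lambda\le1/2$. Let $a_j=\sum_iq_i^{1-\lambda}(p_i^{(j)})^\lambda$. The product
$$\prod_{j\le n}\frac1{a_j}\Big(\frac{p^{(j)}(X_j)}{q(X_j)}\Big)^\lambda$$
has mean one, so it is at most $e^r$ with probability at least $1-e^{-r}$. The Bayes mixture satisfies $\prod_jp^{(j)}(X_j)\ge M^{-1}\prod_jq(X_j)$. On the preceding event, concavity therefore gives
$$n\Big(1-\sum_iq_i^{1-\lambda}\hat p_i^\lambda\Big)\le\sum_j(1-a_j)\le-\sum_j\log a_j\le\lambda\log M+r.$$

Note that $\hat p_i>0$ whenever $q_i>0$. The left side equals $n\sum_i\hat p_i\,\varphi(q_i/\hat p_i)$, where $\varphi(z)=(1-\lambda)z+\lambda-z^{1-\lambda}$. It remains to show that $\psi(z)=\tau(z-1)^2/(1+\tau z)$ is at most $30\varphi(z)$. Both functions vanish at $1$, as do their derivatives.

For $z\le1$ we have $\varphi''\ge\lambda/2\ge\tau/4$. Thus $\varphi\ge\tau(z-1)^2/8\ge\psi/8$.

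For $z\ge1$,
$$\psi'(z)=1-\Big(\frac{1+\tau}{1+\tau z}\Big)^2\le2\min\{1,\tau(z-1)\}.$$
The function $\varphi'(z)=(1-\lambda)(1-z^{-\lambda})$ is increasing and concave, and $\varphi'(e/\tau)\ge(1-e^{-1/2})/2>e/15$. Hence $\varphi'(z)\ge\frac1{15}\min\{1,\tau(z-1)\}$. Integrating from $1$ completes the proof. ∎

### B. Estimating the Skewed Divergence

We next estimate the summands of this divergence from Poisson counts. We replace each summand by an entire function of comparable size, which has an unbiased estimator.

**Theorem 3.** (A Statistic for One Symbol) *Let $y\ge0$, $w>0$, and $0<\tau\le1$. Put*
$$F(x)=\frac{(x-y)^2}{y+w+\tau x}.$$
*There is an explicit function $g$, depending only on $y,w,\tau$, such that for all $x\ge0$ and $N\sim\mathrm{Poi}_x$,*
$$c_1F(x)\le\mathbb E\,g(N)\le CF(x),\qquad\operatorname{Var}g(N)\le Ce^{6(\tau^2/w)^{1/3}}+Ce^{9\tau/w}\,\frac{F(x)}\tau.$$
*Here $c_1\in(0,1/2]$ is universal.*

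*Proof.* The function $\kappa(z)=(z-\sin z)/z^3$ is even and entire, and $\kappa(z)\asymp1/(1+z^2)$ on the real line. For complex $z$, the formulas for $\kappa$ and $\kappa'$ give
$$|\kappa(z)|\le\frac{Ce^{|\operatorname{Im}z|}}{(1+|z|)^2},\qquad|\kappa'(z)|\le\frac{Ce^{|\operatorname{Im}z|}}{(1+|z|)^3}.\tag{6}$$
Set $a=y+w$ and $b=\tau/a$, and define
$$G(x)=\frac{(x-y)^2}{a}\,\kappa\big(\sqrt{bx}\big),\qquad g(N)=\sum_{j=0}^N\binom NjG^{(j)}(0).$$
Since $\kappa(\sqrt{bx})=\sum_j(-bx)^j/(2j+3)!$, the function $G$ is entire and the sequence $G^{(j)}(0)$ is bounded. So $g$ grows at most exponentially, and $\mathbb E\,g(N)=G(x)\asymp F(x)$.

For the variance, assume $x>0$. Let $Z$ be a standard complex Gaussian, so that $\mathbb E\,Z^i\bar Z^j=j!\,\mathbf 1\{i=j\}$. Put $\zeta=\sqrt x\,Z$. By (4),
$$\operatorname{Var}g(N)=\mathbb E\,|G(x+\zeta)-G(x)|^2.$$

Let $z_0=\sqrt{bx}$, let $z$ be the principal square root of $b(x+\zeta)$, and let $\eta=|z-z_0|$. We have $\eta\,|z+z_0|=b|\zeta|$ and $|z+z_0|\ge\max\{z_0,\eta\}$. Consequently
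$$\eta\le\sqrt b\,|Z|,\qquad\eta\le(b^2x)^{1/4}|Z|^{1/2}.\tag{7}$$
Each $z'$ on the segment from $z_0$ to $z$ satisfies $|\operatorname{Im}z'|\le\eta$ and $1+z_0\le(1+|z'|)(1+\eta)$. By (6),
$$|\kappa(z)|\le\frac{Ce^{2\eta}}{1+bx},\qquad|\kappa(z)-\kappa(z_0)|\le\frac{C\eta\,e^{2\eta}}{(1+bx)^{3/2}}.$$

Write $R=a+\tau x=a(1+bx)$ and $F=F(x)$. Both $x$ and $|x-y|$ are at most $R/\tau$. Therefore
$$\begin{aligned}|G(x+\zeta)-G(x)|&\le Ce^{2\eta}\Big(\frac{|x-y|\sqrt x\,|Z|+x|Z|^2}{R}+F\sqrt{\tau/R}\,|Z|\Big)\\&\le Ce^{2\eta}\Big(\sqrt{F/\tau}\,|Z|+\frac xR|Z|^2\Big).\end{aligned}$$

We square this and take expectations. The variable $|Z|^2$ is exponential with mean one, and (7) gives $4\eta\le|Z|^2/2+8\tau/w$. The first term thus contributes at most $Ce^{8\tau/w}F/\tau$. For the second term there are two cases.

- If $x>2a$, then $(x/R)^2\le4F/w\le4e^{\tau/w}F/\tau$. The contribution is at most $Ce^{9\tau/w}F/\tau$.
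- If $x\le2a$, then $x/R\le2$ and $b^2x\le2\tau^2/w$. The second bound in (7) and Young's inequality give $4\eta\le|Z|^2/4+6(\tau^2/w)^{1/3}$. The contribution is at most $Ce^{6(\tau^2/w)^{1/3}}$. ∎

### C. The Test

Let $\|v\|_T$ be the largest Euclidean norm of a restriction of $v$ to at most $T$ coordinates. Put $c_2=c_1/100$ and $B=1536/c_2$, and let $A$ be a sufficiently large universal constant. Set
$$s=s^*,\quad\tau=\tau(s),\quad n=\lceil As/\varepsilon^2\rceil,\quad S=n\varepsilon^2,\quad\bar w=\frac{w(S)}{16},\quad T=\lceil Bt\rceil,\quad U=\frac ST.$$

**Algorithm 1.** Exhaustive Falsification when $\log M\le k$

1. Compute $\hat p$ from $n$ observations. If $d(\hat p,p)>\varepsilon/2$ for every $p\in\Theta$, return *novel*.
2. Take a $\mathrm{Poi}_n$ number of further observations, with symbol counts $N_i$. If that number would exceed $2n$, return *known* instead. Put $y_i=n\hat p_i$.
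3. Put $\hat v_i=\sqrt{N_i+\bar w}-\sqrt{y_i+\bar w}$. If $\|\hat v\|_T\ge\sqrt S/32$, return *novel*.
4. Let $g_i$ be the function of Theorem 3 for $(y_i,\bar w,\tau)$. Let $f_i$ be $g_i(N_i)/U$ clipped to $[-1,1]$. If $\sum_if_i\ge c_2T/16$, return *novel*. Otherwise return *known*.

Step 3 detects a discrepancy concentrated on a few symbols. Step 4 detects one spread over many.

**Theorem 4.** (Upper Bound) *Under the assumptions of Theorem 1, $n_d(k,M,\varepsilon,\delta,\delta)\le Cs^*/\varepsilon^2$.*

*Proof.* The cutoff in Step 2 acts with probability at most $e^{-n/3}\le\delta^3$. We charge this to the error and treat the $N_i$ as independent Poisson variables with means $x_i=nq_i$. Put $\Delta_i=|\sqrt{N_i}-\sqrt{x_i}|$.

Suppose first that $\log M>k$, so $s\ge\max\{k,t\}$. Use only the counts, and return *novel* when $\|\sqrt N-\sqrt{np}\|\ge\sqrt S/2$ for all $p\in\Theta$. This is correct whenever $\|\Delta\|<\sqrt S/2$. By (3), that condition fails with probability at most $3^ke^{-S/8}\le\delta^3$.

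Now let $\log M\le k$. Algorithm 1 reads at most $3n$ observations.

*The first stage.* Put
$$F_i=\frac{(x_i-y_i)^2}{y_i+\bar w+\tau x_i},\qquad v_i=\sqrt{x_i+\bar w}-\sqrt{y_i+\bar w}.$$
Then $v_i^2\le F_i$, and
$$\sqrt n\,d(q,\hat p)\le2\|v\|+\sqrt S/4.\tag{8}$$
For the Hellinger distance, (8) follows from $|v_i-(\sqrt{x_i}-\sqrt{y_i})|\le\sqrt{\bar w}$ and $k\bar w=S/16$. For total variation, Cauchy–Schwarz gives $n\,d_{\rm TV}\le\|v\|\sqrt{n+k\bar w}$, and $k\bar w=n/16$.

If $q$ is known, apply Theorem 2 with $r=3t$. Since $\log M\le\Lambda(s)$ and $t\le s\tau$, with probability at least $1-\delta^3$ we have
$$\sum_iF_i\le105\,s\le105\,S/A.\tag{9}$$
By (8), Step 1 then raises no alarm.

If $q$ is $\varepsilon$-novel and Step 1 raises no alarm, then $d(q,\hat p)\ge\varepsilon/2$. By (8),
$$\|v\|^2\ge S/64.\tag{10}$$
We condition on the first stage and show that Steps 3 and 4 distinguish (9) from (10).

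*Concentrated discrepancies.* Let $T'=\min\{T,k\}$. By (3) and a union bound,
$$\Pr\big(\|\Delta\|_T\ge\sqrt S/64\big)\le\binom k{T'}3^{T'}e^{-S/8192}\le e^{4\sqrt{kT}-S/8192}\le\delta^3.$$
We have $|\hat v_i-v_i|\le\Delta_i$. Outside the event above, Step 3 raises no alarm under (9), and it raises one whenever $\|v\|_T\ge\sqrt S/16$.

Suppose that (10) holds and $\|v\|_T<\sqrt S/16$. The coordinates outside the $T$ largest then satisfy $v_i^2\le U$, and their squares sum to at least $S/100$. Write
$$\xi_i=g_i(N_i)/U,\qquad\mu_i=\mathbb E\,\xi_i,\qquad\bar\mu_i=\min\{\mu_i,1/2\}.$$
By Theorem 3, this remaining case has $\sum_i\bar\mu_i\ge c_2T$. Under (9), by contrast, $\sum_i\bar\mu_i\le CT/A$.

*Spread discrepancies.* Let $w=w(s)$. The definition of $\tau$ gives
$$e^{(\tau^2/w)^{1/3}}\le\frac{es^2}{kt},\qquad e^{\tau/w}\le\frac{es\tau}{t}.$$
The second inequality uses $\tau\ge w$ when $w\le1$, and $\tau=1$, $s\ge t$ when $w>1$.

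Since $\bar w\ge Aw/16$, a large $A$ absorbs the factors $6$ and $9$ in the exponents of Theorem 3. Hence $\operatorname{Var}\xi_i\le\gamma+\beta\mu_i$, with
$$k\gamma\le CBT/A^2,\qquad\beta\le CB/A\le1/80.$$
We claim that
$$\bar\mu_i/4-20\gamma\le\mathbb Ef_i\le2\bar\mu_i+\gamma,\qquad\mathbb Ef_i^2\le2\bar\mu_i+\gamma.\tag{11}$$
If $\mu_i\le1/2$, this follows from $|f_i-\xi_i|\le(\xi_i-\mu_i)^2/2$ and $f_i^2\le\xi_i^2$. If $\mu_i>1/2$, the upper bounds are trivial. Chebyshev's inequality then gives $\Pr(\xi_i<1/4)\le16\gamma+8\beta$, so $\mathbb Ef_i\ge1/4-20\gamma-10\beta\ge1/8-20\gamma$.

Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain from (11)
$$\mathbb E\,e^{f_i}\le e^{4\bar\mu_i+2\gamma},\qquad\mathbb E\,e^{-f_i/16}\le e^{-\bar\mu_i/128+2\gamma}.$$
Under (9), Step 4 therefore raises an alarm with probability at most
$$\exp(-c_2T/16+CT/A+2k\gamma).$$
When $\sum_i\bar\mu_i\ge c_2T$, it fails to raise one with probability at most
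$$\exp(-c_2T/256+2k\gamma).$$
For large $A$, both bounds are at most $e^{-c_2T/512}\le\delta^3$. Each kind of error has total probability at most $4\delta^3\le\delta$. ∎

*Remark.* The algorithm also identifies a known source. Under (9), the hypothesis nearest to $\hat p$ is within $\varepsilon$ of $q$.

## V. Novelty That Imitates the Known

In this section $n_d=n_d(k,M,\varepsilon,1/3,\delta)$. Put $\rho=1$ for the Hellinger distance and $\rho=200\varepsilon$ for total variation. In both cases $w=w(s)$ satisfies $kw\rho^2\asymp s$.

### A. From Priors to Finite Hypothesis Sets

A prior over sources can be replaced by a finite hypothesis set. The size of that set depends on how much information the observations carry about the source.

**Theorem 5.** (Hard Hypothesis Sets from Random Codes) *There is a universal $c_0>0$, and for each $K\ge1$ a constant $c_K>0$, with the following property. Let $t\le c_Kk$, $s\ge s_0$, and $w=w(s)$. Suppose that finitely supported probability measures $\mu_0,\mu_1$ on $[0,\infty)$ satisfy:*

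*(a) $\mu_0\{w\}\ge1/2$, $\int(x-2w)_+\,d\mu_0\le w/100$, and $\mu_1$ gives mass at least $1/5$ to each of $w(1-\rho)$ and $w(1+\rho)$;*

*(b) $k\,D(P_{\mu_0}\|P_{\mu_1})\le Kt$;*

*(c) either $\mu_0=[w]$, or $I+1\le c_0L$, where $I=k\int D(\mathrm{Poi}_x\|\mathrm{Poi}_w)\,d\mu_0(x)$.*

*Then $n_d\ge c_Ks/\varepsilon^2$.*

*Proof.* Let $\Gamma=kw$ for total variation and $\Gamma=kw/(200\varepsilon)^2$ for the Hellinger distance. Then
$$\Gamma\ge s/(200\varepsilon)^2,\qquad\Gamma\ge kw\ge\sqrt{kt}\ge t/\sqrt{c_K}.$$
For $j=0,1$, draw a rate vector $x$ whose first $k-1$ coordinates are i.i.d. from $\mu_j$ and whose last coordinate is $\Gamma$. Let $P^x$ be the law of independent Poisson counts with these rates, and let $P_j$ be its average over $x$. By (b), $D(P_0\|P_1)\le Kt$.

*The hypothesis set.* Call $x$ *good* if at least $k/3$ of its first $k-1$ coordinates equal $w$ and $\sum_{i<k}x_i\le3kw$. By (a), Hoeffding's inequality, and Markov's inequality, a vector drawn from $\mu_0$ is good with probability at least $0.98$. Here $k\ge1/c_K$ is large.

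Draw $M'=\lceil e^{110(I+1)}\rceil$ independent vectors from $\mu_0$, and let $\bar P$ be the average of their laws $P^x$. If $\mu_0=[w]$, take $M'=1$ instead, so that $\bar P=P_0$. For small $c_0$, condition (c) gives $M'\le\min\{M,e^{111c_0k}\}$.

Let $\iota=\log(P^x(N)/P_0(N))$. Under the joint law of $x$ and $N$, its mean is a mutual information, which is at most $I$. Its negative part has mean at most $1$. Thus $\Pr(\iota>100(I+1))\le0.01$.

Split each $P^x$ according to whether this event occurs. The part on which it does not occur has density at most $e^{100(I+1)}$ with respect to $P_0$, and the mean of that density over $x$ is at most one. Its average over the $M'$ vectors therefore has pointwise variance at most $e^{100(I+1)}/M'\le e^{-10}$. It follows that
$$\mathbb E\,d_{\rm TV}(\bar P,P_0)\le0.01+\tfrac12e^{-5}\le0.02.$$
Fix a draw for which this distance and the fraction of vectors that are not good sum to at most $0.04$. Let $\Theta$ consist of the good vectors, normalized to sum to one.

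*Vectors drawn from $\mu_1$ are novel.* Fix a good vector $x$ with normalization $p$. Draw $x'$ from $\mu_1$, with normalization $q$. Except with probability $2e^{-ck}$, the coordinates where $x_i=w$ include at least $k/20$ with $x_i'=w(1-\rho)$ and at least $k/20$ with $x_i'=w(1+\rho)$.

On these coordinates, $p$ has a common value $\pi\ge w/(4\Gamma)$. Pair an index $i$ of the first kind with an index $j$ of the second. Then
$$(1+\rho)(q_i-\pi)-(1-\rho)(q_j-\pi)=-2\rho\pi,$$
so $|q_i-\pi|+|q_j-\pi|\ge\rho\pi$. For total variation this gives $d_{\rm TV}(p,q)\ge\rho/160\ge\varepsilon$. For the Hellinger distance, $q_i=0$ on the first kind of index, so $d_{\rm H}(p,q)^2\ge kw/(80\Gamma)\ge\varepsilon^2$.

For small $c_0$, a union bound over $\Theta$ shows that $q$ is $\varepsilon$-novel except with probability $2e^{-ck/2}$.

*No short test succeeds.* Take a test for $\Theta$ on $n_d$ observations. A majority vote over $r$ runs reduces an error probability $u\le1/3$ to at most $(4u(1-u))^{r/2}\le u^{r/20}$. Choose $r$, depending only on $K$, so that false alarms have probability at most $0.01$ and misses at most $e^{-2Kt}/20$.

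Suppose that $rn_d\le\Gamma/2$. Apply this test to the Poisson counts in random order, returning *known* if there are too few observations. That exception has probability at most $e^{-\Gamma/8}$.

Under $P_0$, the answer *known* has probability at least $0.99-0.04>1/2$. By data processing for relative entropy, its probability under $P_1$ is at least $e^{-2Kt}/4$. However, that probability is at most
$$e^{-2Kt}/20+e^{-\Gamma/8}+2e^{-ck/2}.$$
For small $c_K$ this is a contradiction. Hence $n_d>\Gamma/(2r)\ge c_Ks/\varepsilon^2$. ∎

### B. Hiding Novelty in a Few Symbols

**Theorem 6.** (Imitation with Little Identifying Information) *There are universal constants $c_3$ and $K$ with the following property. If $s\ge s_0$ and $\tau(s)\le c_3$, then some $\mu_0,\mu_1$ satisfy (a) and (b) of Theorem 5 with $I\le C\Lambda(s)$.*

*Proof.* Write $w=w(s)$ and $\tau=\tau(s)$. By (5), $w\le\tau\le c_3$. We choose parameters according to which entry attains the minimum in $\tau$, taking either in a tie:

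| Case | $\tau$ | $J$ | $u$ | $\beta$ |
|---|---|---|---|---|
| A | $\sqrt w\log^{3/2}(es^2/(kt))$ | $\lfloor\log(es^2/(kt))\rfloor$ | $w$ | $0$ |
| B | $w\log(esw/t)$ | $\lfloor\log(esw/t)\rfloor$ | $J/10$ | $\rho^2w^2/J$ |

*Matching moments.* Let $\gamma=10\rho\tau$, and define
$$\Pi(z)=\prod_{j=1}^J(1-z/j^2),\qquad W(z)=z(z^2-\gamma^2)\,\Pi(z).$$
For each of the $J+3$ roots $z$ of $W$, place the signed mass $\gamma^2/W'(z)$ at the point $x=w(1+z/(10\tau))$. Call the resulting measure $\sigma$. It is a multiple of a divided difference, so it annihilates all polynomials of degree at most $J+1$.

The mass of $\sigma$ at $w$ is $-1$. Its masses at $w(1\pm\rho)$ are $1/(2\Pi(\pm\gamma))=1/2+O(\gamma)$, uniformly in $J$. Moreover,
$$|\Pi'(j^2)|=\frac{(J-j)!\,(J+j)!}{2j^2\,(J!)^2}\ge\frac1{2j^2}.$$
So the mass at $x_j=w(1+j^2/(10\tau))$ has absolute value at most $3\gamma^2/j^4$. In particular, the positive and negative parts $\sigma^\pm$ have a common total mass $b=1+O(\gamma^2)$. Set
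$$\nu=\beta[u]+(1-\beta-b/2)[w],\qquad\mu_0=\tfrac12\sigma^-+\nu,\qquad\mu_1=\tfrac12\sigma^++\nu.$$
For small $c_3$ these are probability measures, $\nu\{w\}\ge1/3$, and the mass conditions in (a) hold. The remaining condition in (a) follows from
$$\int(x-2w)_+\,d\mu_0\le\sum_j\frac{3\gamma^2}{j^4}\cdot\frac{j^2w}{10\tau}+\beta u\le C\tau w.$$

*Information.* By (1), the points $x_j$ contribute to $I$ at most
$$k\sum_j\frac{3\gamma^2}{j^4}\cdot\frac{j^2w}{10\tau}\log\Big(1+\frac{j^2}{10\tau}\Big)\le Ckw\rho^2\,\tau\log\frac e\tau\le C\Lambda(s).$$
In case B, the point $u\ge w$ contributes at most $k\beta u\log(u/w)\le Csw\log(J/w)$. Since $1\le J\le\tau/w$,
$$\log(J/w)\le2\log(\tau/w)+\log(1/\tau)\le2(\tau/w)\log(e/\tau).$$
This contribution is also at most $C\Lambda(s)$.

*Indistinguishability.* Let $R$ be the largest distance from $u$ to the support of $\sigma$. In both cases $R^2/u\le J/10$. In case A this holds because $R=J^2w/(10\tau)$ and $\tau^2\ge wJ^3$. In case B it holds because $\tau\ge wJ$ and $w\le1/10$ place the support in $[0,2u]$.

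The moments $m_r=\int(x-u)^r\,d\sigma$ vanish for $r\le J+1$. For larger $r$, subtract from $(x-u)^r$ its tangent line at $w$. This gives
$$|m_r|\le r(r-1)R^{r-2}\int(x-w)^2\,d|\sigma|\le Cr(r-1)R^{r-2}J\rho^2w^2.$$
Apply (2) with $i=r-2$. Since $(J/10)^i/i!\le(e/10)^i$ for $i\ge J$, and $e/10<1/e$,
$$\sum_N\frac{P_\sigma(N)^2}{\mathrm{Poi}_u(N)}\le\frac{CJ^2\rho^4w^4}{u^2}\sum_{i\ge J}(i+2)^2\Big(\frac e{10}\Big)^i\le\frac{C\rho^4w^4}{u^2}\,e^{-J}.$$
Relative entropy is bounded by the $\chi^2$ divergence, so $D(P_{\mu_0}\|P_{\mu_1})\le\sum_NP_\sigma(N)^2/P_{\mu_1}(N)$.

In case A, $P_{\mu_1}\ge\mathrm{Poi}_w/3$, which gives
$$k\,D(P_{\mu_0}\|P_{\mu_1})\le C(s^2/k)e^{-J}\le Ct.$$
In case B, $P_{\mu_1}\ge\beta\,\mathrm{Poi}_u$, which gives
$$k\,D(P_{\mu_0}\|P_{\mu_1})\le Csw\,e^{-J}\le Ct.$$
This proves (b). ∎

**Theorem 7.** (Lower Bound) *Under the assumptions of Theorem 1, $n_d(k,M,\varepsilon,1/3,\delta)\ge cs^*/\varepsilon^2$.*

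*Proof.* First let the only hypothesis be a fair coin, and let the novel source be a coin with probability $1/2+\varepsilon$. Data processing gives
$$Cn_d\,\varepsilon^2\ge D\big(\mathrm{Bernoulli}(2/3)\,\|\,\mathrm{Bernoulli}(\delta)\big)\ge ct.$$
Since $s^*\le\max\{s_0,k\}$, this proves the theorem when $t/k$ exceeds any fixed positive constant. We may therefore assume that $t\le k/4$ and that $t/k$ is small enough for the three uses of Theorem 5 below. Put
$$\mu^\circ=\tfrac12[w]+\tfrac14[w(1-\rho)]+\tfrac14[w(1+\rho)].$$

Take $s=s_0\le k$, $\mu_0=[w]$, and $\mu_1=\mu^\circ$. By (2),
$$k\,D(P_{\mu_0}\|P_{\mu_1})\le k\big(\cosh(\rho^2w)-1\big)\le Cs_0^2/k\le Ct.$$
Theorem 5 gives $n_d\ge cs_0/\varepsilon^2$.

Next take $s=c'L$ for a small universal $c'$, and $\mu_0=\mu_1=\mu^\circ$. If $s\ge s_0$, then (1) gives $I+1\le Cs\le c_0L$, so Theorem 5 applies. If $s<s_0$, the preceding bound applies. In either case,
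$$n_d\ge c\,(s_0+L)/\varepsilon^2.\tag{12}$$

Finally take $s=c_4s^*$ for a small universal $c_4\le c_3$. If $s<s_0$, then (12) proves the theorem. Otherwise $s^*>s_0$, so $\Lambda(s^*)=L$ by continuity. If $\tau(s^*)>c_4$, then $L\ge c_4s^*$, and (12) again suffices.

In the remaining case, monotonicity gives $\tau(s)\le c_3$ and $1\le\Lambda(s)\le c_4L$. The priors of Theorem 6 then satisfy $I+1\le Cc_4L\le c_0L$. Theorem 5 gives $n_d\ge cs^*/\varepsilon^2$. ∎

## VI. The Distribution of the Sample Complexity

A predictor usually does not know how far away a novel source will be. It keeps observing and raises an alarm at a stopping time $N$, which may be infinite. Following [1], we regard the distribution of $N$ as the sample complexity. The rule has **level** $\alpha$ if $\Pr(N<\infty)\le\alpha$ for every known source.

**Theorem 8.** (Optimal Tail of the Time to Detect Novelty) *For every $\Theta\subset\mathbb P^k$ with $|\Theta|\le M$ and every $0<\alpha\le1/3$, there is one rule of level $\alpha$ with the following property. For all $0<\varepsilon\le1/200$, all $0<\delta\le\alpha/\log(1/\varepsilon)$, and all $\varepsilon$-novel sources,*
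$$\Pr(N>Cs^*/\varepsilon^2)\le\delta.$$
*Conversely, for all $k,M,\varepsilon,\delta$ as in Theorem 1, there is a set of at most $M$ hypotheses for which every rule of level $1/3$ has an $\varepsilon$-novel source with*
$$\Pr(N>cs^*/\varepsilon^2)>\delta.$$

*Proof.* For integers $i\ge8$ and $j\ge1$, run the test of Theorem 4 on an initial segment of the observations, with distance $2^{-i}$ and error $\delta_{ij}=(\alpha/i)^{2j}$. Read its answer when its full sample budget has arrived. Only finitely many tests are due by any time. Raise the alarm when one of them answers *novel*. The level is at most $\sum_{i,j}\delta_{ij}\le\alpha$.

Given $\varepsilon$ and $\delta$, choose $i$ with $\varepsilon/2<2^{-i}\le\varepsilon$, and the least $j$ with $\delta_{ij}\le\delta$. Since $i\le2\log(1/\varepsilon)$,
$$\log(1/\delta_{ij})\le t+2\log(i/\alpha)\le5t.$$
With these new parameters, $5s^*$ is at least the new $s_0$. The new value of $\tau$ at $5s^*$ is at least the original $\tau(s^*)$. So the new $s^*$ is at most five times the original. This test therefore ends by time $Cs^*/\varepsilon^2$, and it misses with probability at most $\delta$.

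For the converse, a rule of level $1/3$ gives a test on $n$ observations by answering *novel* when $N\le n$. Apply Theorem 7. ∎

## VII. Conclusion

We determined, up to universal constants, how many i.i.d. observations are needed to falsify a finite hypothesis set, together with the optimal tail of the detection time. Identification can be bounded by the number of hypotheses alone, and single falsification by the alphabet alone. Exhaustive falsification has a further cost that couples the two, and this cost can exceed both by a polynomial factor. It arises because a large hypothesis set can imitate a novel source before the observations reveal which hypothesis would be responsible.

Our bounds are for the worst hypothesis set of a given size, and a structured set may be easier. The lower bounds remain valid when the sources range over any class containing the i.i.d. processes. We have not proved matching upper bounds for the processes with memory considered in [1].

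## Appendix: Background and Related Works

### A. Distribution Testing

Paninski [3] introduced the perturbation of the uniform distribution on which our prior $\mu^\circ$ is based. For $M=1$, Theorem 1 recovers the total variation bound of Diakonikolas, Gouleakis, Peebles, and Price [5]. At constant error it also recovers the Hellinger bound of Daskalakis, Kamath, and Wright [7]. Bounds adapted to an individual hypothesis appear in [4], [8].

The plan of learning a reference distribution and then applying a tolerant test is due to Acharya, Daskalakis, and Kamath [6]. It requires learning in $\chi^2$ divergence. Tolerance in relative entropy is much more expensive: at a constant radius it takes order $k/\log k$ observations [7]. Canonne, Jain, Kamath, and Li [9] determined the cost of tolerance in total variation up to a logarithmic factor. Our skewed divergence lets the learning and testing costs be balanced through $\tau$, and Section V shows that this balance loses only a constant.

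### B. Information Theory and Polynomial Methods

Averaging Bayesian predictions is the progressive mixture method, as used by Yang and Barron [10]. The fractional likelihood ratio argument in Theorem 2 is of the kind developed by Zhang [11]. Replacing a prior by a random code is the soft covering method of Wyner [12] and of Han and Verdú [13]. The truncation proof in Theorem 5 is the standard one, as in Hayashi [14].

Unbiased Poisson estimation of an approximating function, paired with lower bounds from matched moments, is the method behind the $k/\log k$ rates in [15], [16], [17]. Our function $\kappa$ plays the role that approximating polynomials play in [16], [17].

### C. Sequential Testing

Ram and Ramdas [18] prove that weakly compact hypothesis sets admit sequential tests of power one. Ramdas [19] characterizes when such tests exist in i.i.d. models. Theorem 8 gives the finite-sample cost of such tests for finite hypothesis sets, uniformly in the size of the set and of the alphabet.
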